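# Sharp Uniform Monotonicity Thresholds for a Scaled Three-Term Projection Method for Monotone Operator Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled three-term directions of Li and Zheng were analysed for strongly monotone operators. Abubakar et al. later modified them in order to treat monotone ones. This paper determines how much monotonicity the unmodified directions need when they are used with the line search of Abubakar et al. Consider solvable Lipschitz equations in dimension at least two whose modulus of monotonicity is a multiple of $r^p$. If the scaling parameter satisfies $1<\mu<2$, the method converges on all such equations exactly when $p<3$, and on all cocoercive ones exactly when $p<4$. If $\mu=2$, the first threshold rises to $7/2$ and the second disappears: the method converges on every solvable cocoercive equation. For every choice of parameters, there is also a nonsingular monotone $2\times2$ linear system on which the method fails from every starting point other than the solution.

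## 1. Introduction

The problem considered here is

$$F(x)=0,\qquad x\in\mathscr C, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz continuous and $\mathscr C$ is closed and convex.

Large problems of this kind are often solved by combining a spectral or conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [1]; see, for example, [2, 3]. Li and Zheng [4] did this with the scaled three-term directions of Bojari and Eslahchi [5]. These directions contain the denominator $d_k^Ty_k$, which Li and Zheng bound below by a multiple of $\|d_k\|^2$ by assuming strong (there called uniform) monotonicity. Abubakar et al. [6] changed the denominator so that the bound holds automatically, and obtained convergence for monotone Lipschitz operators. Recent methods that also dispense with Lipschitz continuity still use a modified denominator [7].

This leaves a question open. Was the modification needed by the method, or only by its proof? More precisely, how far can the assumption be weakened if the directions are left alone?

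We say that $F$ has *modulus* $\phi$ if

$$(F(x)-F(x'))^T(x-x')\ge\phi(\|x-x'\|)\quad\text{whenever }0<\|x-x'\|\le1 .$$

If $\phi(r)=mr^p$ with $m>0$ and $p\ge2$, we call $F$ *$p$-uniformly monotone*. Strong monotonicity is the case $p=2$, and larger $p$ gives a weaker condition. We call $F$ *cocoercive* if, for some $L>0$ and all $x,x'$, the left side is at least $\|F(x)-F(x')\|^2/L$. Lipschitz gradients of convex functions are cocoercive [8].

In this work, we answer the question for Algorithm 1 below, which uses the unmodified directions with the line search of [6]. For $n\ge2$, Table 1 shows exactly when the algorithm converges on every solvable problem of a class. The answer depends on the scaling parameter $\mu\in(1,2]$ and on no other parameter.

**Table 1:** Necessary and sufficient conditions for convergence on a whole class.

| Lipschitz operators | $1<\mu<2$ | $\mu=2$ |
|---|---|---|
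| $p$-uniformly monotone | $p<3$ | $p<7/2$ |
| $p$-uniformly monotone and cocoercive | $p<4$ | every $p$; cocoercivity alone suffices |

To our knowledge, only $p=2$ had been treated, and no example of failure was known. Our examples are unconstrained and planar. One of them is a linear system on which the algorithm fails from every nonzero starting point, so some modification such as that of [6] is necessary for general monotone operators.

Prescribing the iterates first and fitting a function afterwards is a familiar way to build counterexamples in minimization; see Powell [9] and, recently, Diao [10]. We use that idea in Theorem 3, together with an extension theorem from [11].

**Notations.** The norm is Euclidean, $F_k=F(x_k)$, and $P_{\mathscr C}$ is the projection onto $\mathscr C$. We write $a\lesssim b$ if $a\le Kb$ with $K$ independent of $k$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

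## 2. Motivation and Algorithm

Let $z_k$ be the point accepted by the line search from $x_k$, and put

$$s_k=z_k-x_k,\qquad y_k=F(z_k)-F_k,\qquad v_k=\frac{F_{k+1}^Ts_k}{s_k^Ty_k}\,y_k .$$

The directions of Li and Zheng, as recorded in [6, (4)–(5)], are

$$d_{k+1}=-\mu F_{k+1}+\frac{(\mu F_{k+1}-v_k)^Ty_k-\nu F_{k+1}^Ts_k}{s_k^Ty_k}\,s_k+(2-\mu)v_k . \tag{2}$$

Here $\mu$ and $\nu$ are the parameters $\mu_1$ and $\mu_2$ of [6]. The choice $\nu=0$ gives STDF1, and general $\nu\ge0$ gives STDF2. For $\mu=2$ and $\nu=0$, (2) is twice the Hager–Zhang direction [12] with its coefficient $2$ replaced by $1/2$.

**Remark 1.** Formula (6) of [6] prints $y_k=F_{k+1}-F(z_k)$. We read this as a misprint, since that vector vanishes for $F(x)=x$ and $\mathscr C=\mathbb R^n$. The secant vector above is the one for which strong monotonicity gives the lower bound on $d_k^Ty_k$ described in [6].

The following assumptions are in force throughout Section 3.

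**Assumption 1.** The set $\mathscr C$ is closed and convex and contains a zero of $F$.

**Assumption 2.** The operator $F$ is monotone on $\mathbb R^n$.

**Assumption 3.** The operator $F$ is $L$-Lipschitz on $\mathbb R^n$.

**Algorithm 1 (STDF).**

**Input.** Take $x_0\in\mathscr C$, $\vartheta>0$, $t>0$, $0<\rho<1$, $1<\mu\le2$ and $\nu\ge0$. Set $d_0=-F_0$ and $k=0$.

**Step 1.** Stop if $F_k=0$.

**Step 2.** Set $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest of $\vartheta,\vartheta\rho,\vartheta\rho^2,\dots$ for which

$$-F(z_k)^Td_k\ge t\alpha_k\|d_k\|^2. \tag{3}$$

**Step 3.** Set $x_{k+1}=P_{\mathscr C}[x_k-\eta_kF(z_k)]$, where $\eta_k=-F(z_k)^Ts_k/\|F(z_k)\|^2$.

**Step 4.** If $s_k^Ty_k>0$, define $d_{k+1}$ by (2). Otherwise restart with $d_{k+1}=-F_{k+1}$. Increase $k$ and return to Step 1.

The restart serves only to make the algorithm defined when (2) is not. It never occurs for strictly monotone $F$. We say that the algorithm *converges* if it stops or if $\{x_k\}$ tends to a solution of (1).

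## 3. Theoretical Results

Instead of bounding $\|d_k\|$, we follow the slope of the search direction. Put

$$r_k=\|s_k\|,\quad u_k=\frac{d_k}{\|d_k\|},\quad \varepsilon_k=-F_k^Tu_k,\quad \hat\varepsilon_k=-F_{k+1}^Tu_k,\quad \kappa_k=\frac{s_k^Ty_k}{r_k^2},\quad h_k=x_{k+1}-x_k .$$

When $\kappa_k>0$, also put $w_k=\|F_{k+1}-v_k\|^2+\nu\hat\varepsilon_k^2/\kappa_k$.

**Lemma 1.** *Suppose $\kappa_k>0$ and $F_{k+1}\ne0$. Then $d_{k+1}=-\mu F_{k+1}+(2-\mu)v_k+b_ku_k$, where*

$$v_k=-\frac{\hat\varepsilon_k}{\kappa_kr_k}y_k,\qquad b_k=\frac{(\mu F_{k+1}-v_k)^Ty_k}{\kappa_kr_k}+\frac{\nu\hat\varepsilon_k}{\kappa_k}. \tag{4}$$

*Moreover,*

$$b_k\hat\varepsilon_k=\|v_k\|^2-\mu F_{k+1}^Tv_k+\frac{\nu\hat\varepsilon_k^2}{\kappa_k},\qquad D_k:=-F_{k+1}^Td_{k+1}=(\mu-1)\|F_{k+1}\|^2+w_k, \tag{5}$$

$$\varepsilon_{k+1}\gtrsim\|F_{k+1}\|\left(\frac{\|y_k\|}{\kappa_kr_k}+\frac1{\sqrt{\kappa_k}}\right)^{-1}. \tag{6}$$

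*If $\mu=2$, then $b_k\hat\varepsilon_k=w_k-\|F_{k+1}\|^2$ and*

$$1-\frac{\hat\varepsilon_k^2}{\varepsilon_{k+1}^2}=\frac{4\,(\|F_{k+1}\|^2-\hat\varepsilon_k^2)\,w_k}{(\|F_{k+1}\|^2+w_k)^2}\ \ge 0. \tag{7}$$

*Proof.* Formulas (4) and (5) follow by substitution in (2). The second identity in (5) is the descent computation of [6, Lemma 1].

By (5), each of $\|F_{k+1}\|$, $\|v_k\|$ and $|\hat\varepsilon_k|\sqrt{\nu/\kappa_k}$ is $O(\sqrt{D_k})$. Since $\|y_k\|\ge\kappa_kr_k$, (4) gives

$$\|d_{k+1}\|\lesssim\sqrt{D_k}\left(\frac{\|y_k\|}{\kappa_kr_k}+\frac1{\sqrt{\kappa_k}}\right).$$

As $\varepsilon_{k+1}=D_k/\|d_{k+1}\|$ and $\sqrt{D_k}\gtrsim\|F_{k+1}\|$, this proves (6).

For $\mu=2$, we have $D_k=2\|F_{k+1}\|^2+b_k\hat\varepsilon_k$ and $\|d_{k+1}\|^2=4\|F_{k+1}\|^2+4b_k\hat\varepsilon_k+b_k^2$. Hence

$$D_k^2-\hat\varepsilon_k^2\|d_{k+1}\|^2=4(\|F_{k+1}\|^2-\hat\varepsilon_k^2)(\|F_{k+1}\|^2+b_k\hat\varepsilon_k).$$

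The last factor equals $w_k$, and division by $D_k^2$ gives (7). □

Identity (7) explains the special role of $\mu=2$. At the new iterate, the new direction is at least as steep as the old one.

**Lemma 2.** *The line search terminates, and*

$$\min\{(\mu-1)\vartheta,\ \rho/(L+t)\}\,\varepsilon_k\le r_k\le\varepsilon_k/t. \tag{8}$$

*If Algorithm 1 does not converge, then it restarts only finitely often, and*

$$\|F_k\|\asymp1,\qquad\varepsilon_k\to0,\qquad\|h_k\|=O(\varepsilon_k^2),\qquad\hat\varepsilon_k=\varepsilon_k+O(\varepsilon_k^2). \tag{9}$$

*If, in addition, $F$ is cocoercive, then $\sum_k\varepsilon_k^2<\infty$.*

*Proof.* For a trial step of length $r$, test (3) reads $-F(x_k+ru_k)^Tu_k\ge tr$. The left side lies in $[\varepsilon_k-Lr,\varepsilon_k]$. By (5), $\varepsilon_k>0$ and $\|d_k\|\ge(\mu-1)\|F_k\|\ge(\mu-1)\varepsilon_k$. This proves termination and (8). It also shows that $tr_k^2\le\eta_k\|F(z_k)\|^2\le\varepsilon_kr_k$.

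For a solution $x^*$, the standard estimate [1] is

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\eta_k^2\|F(z_k)\|^2-2\eta_kF(z_k)^T(z_k-x^*). \tag{10}$$

The last inner product is nonnegative. Thus $\{x_k\}$ is bounded, and so is $\{z_k\}$ by (8). Summing (10) gives $r_k\to0$, and hence $\varepsilon_k\to0$.

If $\liminf\|F_k\|=0$, some cluster point solves (1), and (10) forces convergence to it. Otherwise $\|F_k\|\asymp1$ and $\|h_k\|\le\eta_k\|F(z_k)\|=O(\varepsilon_k^2)$, which gives (9). A restart makes $\varepsilon_{k+1}=\|F_{k+1}\|$, so there are only finitely many.

If $F$ is cocoercive, then $\eta_kF(z_k)^T(z_k-x^*)\gtrsim\eta_k\|F(z_k)\|^2\ge tr_k^2$. Summing (10) once more proves the last claim. □

The next lemma combines the transportation formula of [13] with an argument used in [14]. We include its short proof.

**Lemma 3.** *Let $0\le\lambda\le1$, $\bar z=\lambda z+(1-\lambda)z'$ and $g=\lambda F(z)+(1-\lambda)F(z')$. Then*

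$$\|g-F(\bar z)\|^2\le L\,(F(z)-F(z'))^T(z-z').$$

*Proof.* Averaging the monotonicity inequalities for the pairs $(z,x)$ and $(z',x)$ gives

$$0\le(g-F(x))^T(\bar z-x)+\lambda(1-\lambda)(F(z)-F(z'))^T(z-z').$$

For $x=\bar z+(g-F(\bar z))/(2L)$, the first term is at most $-\|g-F(\bar z)\|^2/(4L)$. Since $\lambda(1-\lambda)\le1/4$, the result follows. □

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 converges in each of the following cases, where limits are taken as $r\downarrow0$.*

*(a) $F$ has a modulus with $\phi(r)/r^3\to\infty$.*

*(b) $F$ is cocoercive and has a modulus with $\phi(r)/r^4\to\infty$.*

*(c) $\mu=2$ and $F$ has a modulus with $\phi(r)/r^{7/2}\to\infty$.*

*(d) $\mu=2$ and $F$ is cocoercive.*

*Proof.* Suppose the algorithm does not converge. Then (9) holds and $r_k\asymp\varepsilon_k$. We take $k$ large throughout. In the cocoercive cases we enlarge $L$, if necessary, so that it is also a cocoercivity constant. In each case we contradict $\varepsilon_k\to0$.

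(a) Since $\kappa_k\le\|y_k\|/r_k\le L$, (6) gives $\varepsilon_{k+1}\gtrsim\kappa_k\ge\phi(r_k)/r_k^2$. Hence $\varepsilon_{k+1}/\varepsilon_k\to\infty$, a contradiction.

(b) Now $\|y_k\|^2\le L\kappa_kr_k^2$, so (6) gives $\varepsilon_{k+1}\gtrsim\sqrt{\kappa_k}$. Again $\varepsilon_{k+1}/\varepsilon_k\to\infty$.

(c) Here $\kappa_k/\varepsilon_k^{3/2}\to\infty$. By (4), $w_k=O(1+\varepsilon_k^2/\kappa_k^2)=o(1/\varepsilon_k)$. By (7) and (9), there are constants $c,K>0$ with

$$\log(\varepsilon_{k+1}/\varepsilon_k)\ge c\min\{w_k,1/w_k\}-K\varepsilon_k. \tag{11}$$

Call $k$ a *reversal* if $w_k\le\sqrt{\varepsilon_k}$. Along the other indices, the right side of (11) divided by $\varepsilon_k$ tends to infinity.

Along reversals, Lemma 1 gives

$$\varepsilon_{k+1}/\varepsilon_k\to1,\qquad v_k=F_{k+1}+o(1),\qquad -b_k\asymp1/\varepsilon_k .$$

Consequently $u_{k+1}=-u_k+O(\varepsilon_k)$. Also $y_k=-(\kappa_kr_k/\hat\varepsilon_k)v_k$, so $\kappa_k\asymp\|y_k\|=O(\varepsilon_k)$.

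We claim that $k$ and $k+1$ cannot both be reversals. Suppose they are, and write $\varepsilon=\varepsilon_k$. Then

$$z_k-z_{k+1}=(r_k+r_{k+1})u_k+O(\varepsilon^2),\qquad F(z_k)-F(z_{k+1})=y_k-y_{k+1}+O(\varepsilon^2).$$

Both $y_k$ and $y_{k+1}$ have norm $O(\varepsilon)$ and $u_k$-component $O(\varepsilon^2)$. The inner product of the two displayed vectors is therefore $O(\varepsilon^3)$.

Apply Lemma 3 to $z_k$ and $z_{k+1}$ with $\lambda=r_{k+1}/(r_k+r_{k+1})\asymp1$. Since $\bar z=x_k+O(\varepsilon^2)$, we obtain

$$\|\lambda y_k+(1-\lambda)y_{k+1}\|=O(\varepsilon^{3/2}).$$

But $y_k$ and $y_{k+1}$ are both positive multiples of vectors of the form $-F_{k+1}+o(1)$, so they cannot cancel. Thus $\kappa_k=O(\varepsilon_k^{3/2})$, which is impossible. This proves the claim.

By (11), $\varepsilon_{k+1}>\varepsilon_k$ if $k$ is not a reversal. If $k$ is a reversal, the gain at step $k+1$ exceeds the loss at step $k$, so $\varepsilon_{k+2}>\varepsilon_k$. Thus $\{\varepsilon_k\}$ has an increasing subsequence, a contradiction.

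(d) Cocoercivity and (4) give $\|v_k\|^2\le L\hat\varepsilon_k^2/\kappa_k$. Choose $M$ so that $\kappa_k\ge M\varepsilon_k^2$ implies $\|v_k\|\le\|F_{k+1}\|/2$. For such $k$ we have $w_k\asymp1$, so (7) and (9) give $\varepsilon_{k+1}\ge\varepsilon_k$.

Suppose instead that $\kappa_k<M\varepsilon_k^2$, and put $g=F(z_k)-F_{k+1}$. Cocoercivity gives

$$g^Ts_k\ge\|g\|^2/L+g^Th_k\ge-L\|h_k\|^2/4 .$$

Since $g^Tu_k=\kappa_kr_k-\varepsilon_k+\hat\varepsilon_k$, (7) yields

$$\varepsilon_{k+1}\ge\hat\varepsilon_k\ge\varepsilon_k-\kappa_kr_k-\frac{L\|h_k\|^2}{4r_k}\ge\varepsilon_k(1-K\varepsilon_k^2)$$

for a constant $K$. Thus $\varepsilon_{k+1}\ge\varepsilon_k(1-K\varepsilon_k^2)$ for all large $k$. Because $\sum\varepsilon_k^2<\infty$, the sequence $\{\varepsilon_k\}$ is bounded away from zero, a contradiction. □

## 4. Examples on Monotone Operator Equations

In this section the parameters of Algorithm 1 are fixed, and $\mathscr C=\mathbb R^2$. We identify $\mathbb R^2$ with $\mathbb C$, while $a^Tb$ remains the real inner product.

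The first example is a weakly damped oscillator. Its condition number tends to $1$ as $\sigma\to0$.

**Theorem 2.** *Let*

$$F(x)=Ax,\qquad A=\begin{pmatrix}0&1\\-1&\sigma\end{pmatrix}.$$

*There are $\sigma_0,c>0$ such that, for $0<\sigma<\sigma_0$ and every $x_0\ne0$, the iterates of Algorithm 1 satisfy $\|F_k\|\ge c\|F_0\|$ for all $k$ and tend to a point that is not a solution.*

*Proof.* In complex notation, $Ax=-ix+i\sigma\operatorname{Im}x$. All implied constants below are independent of $x_0$ and of small $\sigma$.

Suppose first that $u_0$ is not real. Replacing $x_0$ by $-x_0$ if necessary, we prove by induction that

$$u_k=e^{-ia_k},\quad F_k=-i\|F_k\|u_ke^{-i\theta_k},\qquad 0<a_k<\pi,\quad0<\theta_k\le\frac\pi2+2\sigma. \tag{12}$$

This holds for $k=0$ with $\theta_0=\pi/2$. Assume it at step $k$, and drop the index from the angles.

We first follow the residual. By (8), $R=r_k/\|F_k\|\asymp\theta$ and $R\le1/t$. Put $W=1+Re^{i\theta}$ and $\psi^0=\arg W$. Then $\operatorname{Re}W\ge1/2$, $|W|\asymp1$, and

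$$\frac{F(z_k)}{F_k}=W+O(\sigma\theta),\qquad\eta_k=\frac{\operatorname{Im}W}{|W|^2}(1+O(\sigma)).$$

Since $F_{k+1}=F_k-\eta_kAF(z_k)$, it follows that

$$F_{k+1}/F_k=e^{i\psi^0}\cos\psi^0+O(\sigma\theta^2).$$

Here $\cos\psi^0\gtrsim1$, $\sin\psi^0=R\sin\theta/|W|\asymp\theta^2$, and $\sin(\theta-\psi^0)=\sin\theta/|W|\asymp\theta$. For small $\sigma$, the angle $\psi_k=\arg(F_{k+1}/F_k)$ therefore satisfies

$$\psi_k\asymp\theta^2,\qquad\theta':=\theta-\psi_k\in(0,\pi/2),\qquad\log|F_{k+1}/F_k|=O(\theta^2). \tag{13}$$

For the upper bound on $\theta'$, note that $\psi_k\gtrsim1$ when $\theta>\pi/2$.

Next we follow the direction. We have $F_{k+1}=-\|F_{k+1}\|u_k(\sin\theta'+i\cos\theta')$. The vector $y_k$ is a positive multiple of $u_k(\delta-i)$, where

$$0<\delta=\frac{\sigma\sin^2a}{1+\sigma\sin a\cos a}<\min\{a,2\sigma\}.$$

Substitution in (4) gives

$$\frac{d_{k+1}}{\|F_{k+1}\|u_k}=\left(\mu-1+\frac1{\delta^2}+\frac\nu{\kappa_k}\right)\sin\theta'+\frac{\mu\cos\theta'}\delta+i\left(\mu\cos\theta'+\frac{(2-\mu)\sin\theta'}\delta\right).$$

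The imaginary part is positive and at most $\delta$ times the real part. Hence $u_{k+1}=u_ke^{i\tau_k}$ with $0<\tau_k\le\delta$. This proves (12) at step $k+1$, with $a_{k+1}=a_k-\tau_k$ and $\theta_{k+1}=\theta_k-\psi_k+\tau_k$.

It follows that $\sum\tau_k\le\pi$ and $\sum\psi_k\le3\pi/2$. By (13), $\sum_k|\log(F_{k+1}/F_k)|=O(1)$. So $\|F_k\|\gtrsim\|F_0\|$, and $F_k$ has a nonzero limit. Since $A$ is invertible, $x_k$ has a nonzero limit too.

If $u_0$ is real, the first step ends with a restart. Estimate (13) still applies to that step, so $u_1$ is not real and $\|F_1\|\gtrsim\|F_0\|$. The argument then applies from $x_1$. □

We now show that the three exponents in Theorem 1 are sharp. We use the following result.

**Lemma 4** (see [11, Theorem 2.4]). *Let $E\subset\mathbb R^n$, $\Phi:E\to\mathbb R$, $G:E\to\mathbb R^n$ and $M>0$. Suppose that*

$$\Phi(a)-\Phi(a')-G(a')^T(a-a')\ge\frac{\|G(a)-G(a')\|^2}{2M}\qquad(a,a'\in E).$$

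*Then some convex function on $\mathbb R^n$ with $M$-Lipschitz gradient has values $\Phi$ and gradients $G$ on $E$.*

**Theorem 3.** *In each of the following cases, there are a Lipschitz, $p$-uniformly monotone operator $F$ on $\mathbb R^2$ with a unique zero and a point $x_0$ from which Algorithm 1 never restarts and tends to a point that is not a solution.*

*(i) $\mu<2$ and $p=3$.*

*(ii) $\mu=2$ and $p=7/2$.*

*(iii) $\mu<2$, $p=4$, and $F$ is the gradient of a convex function.*

*Proof.* We prescribe values of $F$ along a run, and then extend them to the plane. The construction uses constants $c,\ell,\beta>0$, which are fixed first, and a parameter $\sigma>0$, which is then taken small. Until stated otherwise, implied constants are independent of $k$ and $\sigma$, and $o(1)$ tends to zero with $\sigma$, uniformly in $k$.

**Step 1: a degenerate local model.** On a small disc $U$ centred at a point $x_1$, we define $F^0(x)=-i\omega x+\nabla f(x)$, a unit vector field $\mathbf n$, and a function $\xi$.

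In cases (i) and (ii), take $\omega=1$, $x_1=\sqrt2$, and

$$\tau=\sqrt{|x|^2-1},\qquad\mathbf n=x/(1+i\tau).$$

Differentiating $x^T\mathbf n=1$ gives $\nabla\arg\mathbf n=-\mathbf n/\tau$. Hence $i\mathbf n$ has the symmetric Jacobian $\mathbf n\mathbf n^T/\tau$. Choose $f$ with $\nabla f=i\mathbf n$, and put $\xi=f$. Then $F^0=\tau\mathbf n$.

In case (iii), take

$$\omega=0,\quad x_1=i/\ell,\quad f=\tfrac\ell2(\operatorname{Im}x)^2,\quad\mathbf n=i,\quad\xi=-\operatorname{Re}x .$$

In every case, the following hold:

- $F^0$ is a positive multiple of $\mathbf n$, and $F^0(x_1)=\mathbf n_1:=\mathbf n(x_1)$.
- $\nabla^2f$ is a smooth positive multiple of $\mathbf n\mathbf n^T$.
- $\nabla\xi=i\mathbf n$ and $\nabla^2\xi=\omega\nabla^2f$.

We will set $F_k=F^0(x_k)$ for all $k\ge1$.

**Step 2: the first iteration.** Put $\mathbf j=-i\mathbf n_1$ in case (i), and $\mathbf j=i\mathbf n_1$ otherwise. Let $\alpha_0$ be the largest of $\vartheta,\vartheta\rho,\dots$ with $t\alpha_0<1$, and put $r_0=\alpha_0\beta$. Prescribe

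$$x_0=x_1+\tfrac{r_0}2(\mathbf j-\mathbf n_1),\quad z_0=x_0-r_0\mathbf j,\quad F_0=\beta\mathbf j,\quad F(z_0)=\beta(1-\sigma)(\mathbf j-\mathbf n_1).$$

For small $\sigma$, test (3) holds at $z_0$, and the projection step produces $x_1$. Also $s_0^Ty_0>0$ and $\hat\varepsilon_0=0$. Thus (4) gives

$$d_1=\mu\left(\frac{1-\sigma}\sigma\,\mathbf j-\mathbf n_1\right),\qquad\varepsilon_1\asymp\sigma .$$

**Step 3: the later iterations.** Write

$$\xi_k=\xi(x_k),\qquad\delta_k=\frac{\rho\varepsilon_k}{4t},\qquad I_k=(\xi_k-\delta_k,\xi_k+\delta_k).$$

Along with the run, we build a piecewise affine function $H$, starting from $H(q)=q-\xi_1$ outside $I_1$. The induction hypotheses at step $k\ge1$ are as follows:

- $\|x_k-x_1\|\le\sqrt\sigma$ and $0<\varepsilon_k\le\varepsilon_1$.
- In cases (i) and (ii), $u_k^T\mathbf j>0$.
- $H$ is defined and continuous outside $I_k$, its slopes lie in $[1-\sigma,1+\sigma]$, and $H(\xi_k\pm\delta_k)=\pm\delta_k$.

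They imply $F_k=\mathbf n_1+o(1)$ and $u_k=\pm i\mathbf n(x_k)+O(\varepsilon_k)$.

Consider $z=x_k+ru_k$ with $\rho\varepsilon_k/(2t)\le r\le\varepsilon_k/(\rho t)$. Then $\xi(z)-\xi_k=\pm r(1+o(1))$, so $\xi(z)\notin I_k$. We may therefore define

$$\widehat F(z)=F^0(z)+c\,|H(\xi(z))|^{p-2}H(\xi(z))\,\nabla\xi(z).$$

The added term equals $cr^{p-1}(u_k+o(1))$. Also $\mathbf n^Tu_k=O(\varepsilon_k)$ between $x_k$ and $z$. Hence $y=\widehat F(z)-F_k$ and $\kappa=u_k^Ty/r$ satisfy

$$\begin{aligned}
&\text{(i), (ii):}&&y=r(-iu_k+o(1)),&&\kappa=cr^{p-2}(1+o(1)),\\
&\text{(iii):}&&y=-\ell r\varepsilon_k(\mathbf n_1+o(1)),&&\kappa=(\ell\varepsilon_k^2+cr^2)(1+o(1)).
\end{aligned} \tag{14}$$

With these values, test (3) reads $\varepsilon_k\ge(t+\kappa)r$. It holds for $r\le\varepsilon_k/(2t)$ and fails for $r\ge\varepsilon_k/t$. Since $\|d_k\|\gtrsim1$, one of the trial lengths $\vartheta\|d_k\|,\vartheta\rho\|d_k\|,\dots$ lies in $[\rho\varepsilon_k/(2t),\varepsilon_k/(2t)]$.

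Let $r_k$ be the largest trial length in our range that passes the test. Then

$$\rho/(2t)\le r_k/\varepsilon_k\le1/t,$$

and the test fails at $z_k'=x_k+r_ku_k/\rho$. We prescribe $F=\widehat F$ at $z_k=x_k+r_ku_k$ and at $z_k'$.

The projection step gives $\eta_k=r_k\varepsilon_k(1+o(1))$. Moreover, $\nabla\xi(x_k)^TF(z_k)=\nabla\xi(x_k)^Ty_k=O(\varepsilon_k^2)$. Therefore

$$h_k=-r_k\varepsilon_k(\mathbf n_1+o(1)),\qquad\xi_{k+1}-\xi_k=O(\varepsilon_k^4),\qquad\hat\varepsilon_k=\varepsilon_k+\omega u_k^T(ih_k)+O(\varepsilon_k^3). \tag{15}$$

We claim that $c$ and $\ell$ can be chosen so that

$$\varepsilon_k-\varepsilon_{k+1}\gtrsim\varepsilon_k^2. \tag{16}$$

In cases (i) and (iii), (4) and (14) give $v_k=\chi\mathbf n_1+o(1)$ with a bounded scalar $\chi$ specified below. Put $\zeta=\nu\hat\varepsilon_k^2/\kappa_k$. By Lemma 1,

$$b_k\hat\varepsilon_k=\chi^2-\mu\chi+\zeta+o(1),\qquad D_k=\mu-2\chi+\chi^2+\zeta+o(1),\qquad\|d_{k+1}\|=|b_k|+O(1).$$

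Both $D_k$ and $b_k\hat\varepsilon_k$ are bounded, and $\varepsilon_{k+1}=D_k/\|d_{k+1}\|$. So $\varepsilon_{k+1}/\varepsilon_k$ is bounded by a constant less than $1$ whenever $|b_k\hat\varepsilon_k|-D_k\gtrsim1$.

*Case (i).* Here $\chi=\varepsilon_k/(cr_k)\ge t/c$. With $c=(2-\mu)t/(2\mu)$,

$$b_k\hat\varepsilon_k-D_k=(2-\mu)\chi-\mu+o(1)\ge\mu+o(1).$$

This proves (16). Since $b_k$ is large and positive, $u_{k+1}^T\mathbf j>0$.

*Case (iii).* Here $\chi=\bigl(1+(c/\ell)(r_k/\varepsilon_k)^2\bigr)^{-1}$ and $\zeta=\nu\chi/\ell+o(1)$. Fix $c/\ell$ so small that $\chi$ stays in a compact subinterval of $(\mu/2,1)$. For large $\ell$,

$$-b_k\hat\varepsilon_k-D_k=(1-\chi)(2\chi-\mu)-2\zeta+o(1)\gtrsim1,$$

which proves (16).

*Case (ii).* Take $c=t/2$. By (15), $\hat\varepsilon_k=\varepsilon_k(1-r_k+o(r_k))$. By (4) and (14),

$$w_k\ge(1+o(1))\frac{\varepsilon_k^2}{c^2r_k^3}\ge\frac{4+o(1)}{r_k}.$$

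Thus (7) gives $1-\hat\varepsilon_k^2/\varepsilon_{k+1}^2\le(1+o(1))r_k$. It follows that $\varepsilon_{k+1}\le\varepsilon_k(1-r_k/3)$, which proves (16). Again $b_k$ is large and positive, so $u_{k+1}^T\mathbf j>0$.

By (15) and (16), the closure of $I_{k+1}$ lies in $I_k$. Set $H(\xi_{k+1}\pm\delta_{k+1})=\pm\delta_{k+1}$, and extend $H$ affinely to the two components of $I_k\setminus I_{k+1}$. The new slopes are $1+O(\varepsilon_k^2)$. Summing (16) gives $\|x_{k+1}-x_1\|=O(\sigma)$. This completes the induction.

The same estimates show that $\varepsilon_k\to0$ and that $x_k$ tends to a point $\bar x$. With $\bar\xi=\xi(\bar x)$,

$$\varepsilon_k^2\lesssim\|x_k-\bar x\|\lesssim\varepsilon_k,\qquad|\xi_k-\bar\xi|\lesssim\varepsilon_k^3. \tag{17}$$

Setting $H(\bar\xi)=0$ makes $H$ a bi-Lipschitz function on $\mathbb R$.

**Step 4: consistency of the data.** Let $E_1=\{x_k,z_k,z_k':k\ge1\}$. By (17), each trial point $z\in E_1$ satisfies

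$$|\xi(z)-\bar\xi|\gtrsim\|z-\bar x\|, \tag{18}$$

whereas $|\xi_k-\bar\xi|=o(\|x_k-\bar x\|)$. Hence $\|x_k-z\|\gtrsim\|x_k-\bar x\|$. By (15), differences of iterates in $E_1$ are nearly parallel to $\mathbf n_1$, and the steps cannot cancel. Thus

$$\|x_k-a\|\gtrsim\varepsilon_k^2\quad\text{for every trial point or other iterate }a\in E_1. \tag{19}$$

In particular, no point receives two different values, since all trial points use the same function $H$.

Define

$$\Gamma(q)=\int_{\bar\xi}^q|H|^{p-2}H,\qquad\Phi=f+c\,\Gamma\circ\xi,\qquad G(a)=F(a)+i\omega a .$$

At trial points, $G=\nabla\Phi$. At iterates, (17) gives

$$G(x_k)=\nabla\Phi(x_k)+O(\varepsilon_k^{3(p-1)}). \tag{20}$$

Fix $U$, independently of $\sigma$, so small that $c|\Gamma'\circ\xi|\le1/2$ and $\|\mathbf n-\mathbf n_1\|\le1/10$ on $U$. Along a segment in $U$ with direction $\Delta$, the second derivative of $\Phi$ is almost everywhere comparable to

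$$(\mathbf n^T\Delta)^2+|\xi-\bar\xi|^{p-2}(\nabla\xi^T\Delta)^2. \tag{21}$$

So $\Phi$ is convex on $U$, and its gradient has a Lipschitz constant $M$ independent of $\sigma$.

For distinct $a,a'\in E_1$, put $\Delta=a-a'$ and

$$B_\Phi=\Phi(a)-\Phi(a')-\nabla\Phi(a')^T\Delta,\qquad N=\max\{\|a-\bar x\|,\|a'-\bar x\|\}^{p-2}\|\Delta\|^2\gtrsim\|\Delta\|^p .$$

Let $g=\nabla\Phi(a)-\nabla\Phi(a')$. The point $a-g/M$ lies in $U$. Comparing there the tangent plane at $a'$ with the quadratic upper bound at $a$ gives $B_\Phi\ge\|g\|^2/(2M)$.

We also have $B_\Phi\gtrsim N$. If $|\mathbf n_1^T\Delta|\ge\|\Delta\|/2$, this follows from the first term of (21). Otherwise, one of $a,a'$ is a trial point, and $\xi$ is monotone along the segment with speed comparable to $\|\Delta\|$. The second term of (21) then gives $B_\Phi\gtrsim q^{p-2}\|\Delta\|^2$, where

$$q=\max\{|\xi(a)-\bar\xi|,|\xi(a')-\bar\xi|\}\gtrsim\|\Delta\| .$$

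By (18), $q\gtrsim\max\{\|a-\bar x\|,\|a'-\bar x\|\}$, as required.

By (19), an error (20) at either endpoint is $o(\|\Delta\|^{p-1})$, so it can be absorbed. We obtain

$$B(a,a'):=\Phi(a)-\Phi(a')-G(a')^T(a-a')\gtrsim N+\|G(a)-G(a')\|^2. \tag{22}$$

It remains to add $x_0$ and $z_0$, where we assign the values of $\Phi$ separately. At both points, $\tilde G:=G-G(x_1)=-\mathbf n_1+O(\beta)$. Choose the two values so that

$$B(x_0,x_1)=\frac{r_0}4,\qquad B(z_0,x_1)=\frac{r_0}4+\frac12(\tilde G(x_0)+\tilde G(z_0))^Ts_0 .$$

Then $B(x_0,z_0)=B(z_0,x_0)=s_0^Ty_0/2>0$. For $a\in\{x_0,z_0\}$, we have $B(a,x_1)=r_0(1/4+O(\beta))$, because $\mathbf n_1^Ts_0=0$. Similarly,

$$B(x_1,a)=\tilde G(a)^T(a-x_1)-B(a,x_1)=r_0(1/4+O(\beta)).$$

Fix $\beta$ so that these four numbers exceed $r_0/8$.

All points and data in $E_1$ differ from those at $x_1$ by $O(\sigma)$. For small $\sigma$, the values of $B$ between $\{x_0,z_0\}$ and $E_1$, in either order, therefore exceed $r_0/16$. Fix such a $\sigma$. Then (22) holds on $E=E_1\cup\{x_0,z_0\}$, with a constant that may depend on $\sigma$.

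**Step 5: extension.** Let $Q$ be a convex function with

$$\nabla Q(x)=\min\{1,\|x-\bar x\|\}^{p-2}(x-\bar x).$$

The eigenvalues of its Hessian are comparable to $\min\{1,\|x-\bar x\|\}^{p-2}$. Hence $\nabla Q$ is Lipschitz, $p$-uniformly monotone and coercive. On $E$, both $Q(a)-Q(a')-\nabla Q(a')^T(a-a')$ and $\|\nabla Q(a)-\nabla Q(a')\|^2$ are $O(N)$.

By (22), the data $(\Phi-mQ,\ G-m\nabla Q)$ satisfy the hypothesis of Lemma 4 for small $m>0$. Let $\Psi$ be the resulting convex function, and define

$$F(x)=-i\omega x+\nabla\Psi(x)+m\nabla Q(x).$$

This operator takes all the prescribed values. It is Lipschitz, $p$-uniformly monotone and coercive, so it has a unique zero. In case (iii), it is the gradient of $\Psi+mQ$.

Finally, Algorithm 1 does select the prescribed steps. For $k\ge1$, test (3) fails at $z_k'$, so by monotonicity it fails at every longer trial step. For $k=0$, every longer trial step has $t\alpha\ge1$ and fails by strict monotonicity. Therefore $x_k\to\bar x$, and $F(\bar x)=F^0(\bar x)\ne0$. □

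**Corollary 1.** *For every $n\ge2$, the conditions in Table 1 are necessary and sufficient for Algorithm 1 to converge from every starting point on every problem of the given class that satisfies Assumptions 1–3.*

*Proof.* Sufficiency is Theorem 1. Necessity follows from Theorem 3, because $p$-uniform monotonicity implies $p'$-uniform monotonicity for $p'>p$, and the operator in case (iii) is cocoercive. For $n>2$, let $F$ act as the identity on the remaining coordinates and start these at zero. □

## 5. Conclusions

We determined how much uniform monotonicity the unmodified scaled three-term directions require under the line search (3). Strong monotonicity is more than they need, but monotonicity alone is insufficient, even for a well-conditioned linear system in the plane. For Lipschitz operators, the critical exponent is $3$ when $\mu<2$ and $7/2$ when $\mu=2$. For cocoercive operators, it is $4$ when $\mu<2$, and no uniform monotonicity is needed when $\mu=2$. In particular, the unmodified method converges on every solvable equation given by the Lipschitz gradient of a convex function if and only if $\mu=2$. The thresholds for other line searches are not addressed here.
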